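# Hardness of Trading Extra Paths for Congestion in Multipath Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The least congested routing over $K$ paths is hard to compute, but it can be approached if more paths are allowed. For a single commodity, Banner and Orda come within a factor of $1+1/r$ of its congestion in polynomial time, using $rK$ paths. We ask whether extra paths can be traded for congestion at a much better rate, and show that the error must decay polynomially in $r$.

There is a constant $C$ such that, unless P = NP, no polynomial algorithm attains the factor $1+r^{-C}$ with $rK$ paths, for any fixed $r\ge2$. This holds in directed acyclic networks and in undirected networks. In directed acyclic networks, unless NP ⊆ BPP, every exponent above 2 is impossible for all large $r$. The same bound applies to decomposing all but a small fraction of a given flow.

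We also consider routing a demand over the fewest paths within integer capacities of at most $U$. Unless NP ⊆ BPP, the best approximation ratio in directed networks lies between $U/2$ and $U$.

**Keywords:** Multipath Routing, Congestion, Splittable Flows, Bicriteria Approximation, Hardness of Approximation.

## 1. Introduction

Splitting a demand over several paths relieves congestion, but each path has to be set up and maintained. This leads to the K-Path Routing problem (KPR), which asks for a routing of minimum congestion over at most $K$ paths. The problem is NP-hard even for a single commodity.

A limit on the number of paths can often be exceeded at some cost. Banner and Orda [1] quantified what this buys. Their scheme cuts the demand into $rK$ equal pieces and routes them optimally by maximum flow computations. The congestion is then at most $1+1/r$ times that of the best $K$-path routing, so a guarantee of one percent costs a hundredfold increase in paths.

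Equal pieces look wasteful, since a number can be written to precision $\varepsilon$ with $\log(1/\varepsilon)$ binary digits. One might hope that pieces of geometrically decreasing sizes would give a factor of $1+\varepsilon$ with about $K\log(1/\varepsilon)$ paths. This study asks whether any algorithm can achieve such a rate.

Previous lower bounds do not address the question. Baier, Köhler and Skutella [2] introduced the problem as the $k$-splittable flow problem. They obtained the factor 2 by equal splitting, and showed that a factor below $3/2$ is NP-hard for $K=2$. Koch and Spenke [3] proved a bound of $6/5$ for larger fixed $K$. Both bounds concern algorithms that use no extra paths. Hartman et al. [4] considered the decomposition of a given flow into few paths. They proved that some constant factor above 1 in the number of paths is NP-hard to achieve. They also decomposed all but an $\varepsilon$ fraction of the flow into $O(1/\varepsilon^2)$ times the optimal number of paths. To our knowledge, no published lower bound on the path overhead grows with $1/\varepsilon$.

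### Our Results

All results concern a single commodity, with $K$ part of the input.

Consider first the trade-off itself. There is a constant $C$ such that, for every $r\ge2$, it is NP-hard to attain the factor $1+r^{-C}$ with $rK$ paths, in directed acyclic or in undirected networks (Theorems 5.1 and 5.4). Unless NP ⊆ BPP, the factor $1+r^{-2-\delta}$ is out of reach for every $\delta>0$ and all large $r$, even in directed acyclic networks with two capacity values (Corollary 5.1). Under this assumption, the overhead needed for a factor of $1+\varepsilon$ in directed networks lies between
$$(1/\varepsilon)^{1/2-o(1)}\quad\text{and}\quad\lceil 1/\varepsilon\rceil .$$
The scheme of [1] can therefore be improved at most quadratically. We do not determine the exact exponent. The same lower bound holds for the partial decomposition problem of [4] (Theorem 5.4).

Consider next the dual problem of [1], which minimizes the number of paths. With integer capacities of at most $U$, routing in pieces of size 1 is a $U$-approximation. For every $U\ge3$, we rule out every ratio below $U/2$ in directed acyclic networks, unless NP ⊆ BPP (Theorem 5.3). For large $U$, the overhead remains $\Omega(U)$ even if the capacities may be exceeded by a factor of $1+U^{-2-\delta}$ (Theorem 5.2).

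Two ingredients come from earlier work. Each stage of our network contains a version of the reduction from Label Cover to fixed-charge flow, due to Even, Kortsarz and Slany [5] and to Chakrabarty et al. [6]. Our counting argument follows the degree reductions of Manurangsi [7] and of Lee and Manurangsi [8].

Fixed-charge hardness does not by itself bound the number of paths. There, flow on one wide link may fan out over $U$ narrow links for free, whereas here this takes $U$ paths. Our main step is to add through traffic with which a wide path can be exchanged for $U$ narrow ones. This traffic leaves a stage with the same path sizes with which it entered. It can thus serve many stages, and its cost becomes negligible.

### Organization

Section 2 defines the problems. Section 3 reduces an auxiliary matching problem to Problem KPR, and Section 4 constructs hard instances of the auxiliary problem. Section 5 derives the lower bounds. Section 6 lists open questions.

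## 2. Model and Problems Formulation

A *network* is a directed graph $G(V,E)$ with a capacity $c_e>0$ on each link, a source $s$ and a target $t$. A *path flow* assigns non-negative amounts to simple $s$–$t$ paths. Its *value* is their sum, and it *uses* the paths that receive a positive amount. We write $f_e$ for the total amount on paths through $e$. In an undirected network, $f_e$ counts both directions.

**Definition 2.1** The *congestion* of a path flow is $\max_e f_e/c_e$. The path flow is *feasible* if its congestion is at most 1. Given a demand $\gamma$, a *routing* is a path flow of value $\gamma$.

The next two problems are from [1]. In the second we fix the congestion bound at 1.

**Problem KPR (K-Path Routing)** Given a network, a demand $\gamma$ and an integer $K$, find a routing of minimum congestion that uses at most $K$ paths.

**Problem MPR (Minimum Paths for Routing)** Given a network and a demand $\gamma$, find a feasible routing that uses as few paths as possible.

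**Definition 2.2** An *$(r,\varepsilon)$-scheme* is a polynomial algorithm that, for each instance of Problem KPR, returns a routing over at most $rK$ paths whose congestion is at most $1+\varepsilon$ times the optimum. Here $r$ and $\varepsilon$ are constants, and the polynomial may depend on them.

By [1], an $(r,1/r)$-scheme exists for every positive integer $r$. Our lower bounds concern the following promise problem.

**Problem GAP$(U,r,\varepsilon)$** The input is an acyclic network with capacities in $\{1,U\}$, and integers $\gamma$ and $K$. Distinguish between two cases:

- *Yes:* some feasible routing uses at most $K$ paths.
- *No:* every routing that uses at most $rK$ paths has congestion larger than $1+\varepsilon$.

An $(r,\varepsilon)$-scheme solves this problem. So does an $r$-approximation for Problem MPR, after a maximum flow computation has checked feasibility. A No-instance remains one when $r$ or $\varepsilon$ is decreased.

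Our randomized reductions always map Yes to Yes, and map No to No with probability at least $2/3$. Hardness under such reductions excludes a polynomial algorithm unless NP ⊆ BPP.

## 3. From Port Systems to Problem KPR

Throughout, $\eta\le1/6$ is the reciprocal of a positive integer.

### 3.1 Port systems

**Definition 3.1** A *$(k,q,U)$ port system* has a left side and a right side. Each side has $k$ *groups*, each group has $q$ *hubs*, and each hub owns $U$ *ports*. In addition, there is a set $F$ of edges between left ports and right ports. A matching in $F$ is *admissible* if it covers at most $U$ ports of each group. It *touches* the hubs that own the ports it covers.

**Definition 3.2** A port system is *$\eta$-complete* if one can select a hub in each group so that some matching with at least $(1-\eta)kU$ edges touches only selected hubs. It is *$(\eta,\rho)$-sound* if every admissible matching with at least $(1-2\eta)kU$ edges touches more than $2\rho k$ hubs.

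### 3.2 The network

Given a port system, set
$$T=\frac{2q+U}{\eta},\qquad \varepsilon=\frac{\eta}{2T},\qquad \gamma=(T+2q)kU,\qquad K=(T+2q-1+U)k. \tag{1}$$
These values satisfy
$$Tk\le K\le(1+\eta)Tk,\qquad K\le\gamma,\qquad \varepsilon\gamma\le\eta kU. \tag{2}$$

The network consists of *junctions* $z_0=s,z_1,\dots,z_T=t$ and of $T$ *stages*. Stage $i$ has its own node for every group, hub and port. It also has two nodes $x_i,y_i$ and $\lfloor\eta kU\rfloor$ *relay* nodes. Its links are as follows.

a. *Group links*, of capacity $U$: $s\to g$ for each left group $g$, and $g\to t$ for each right group $g$.

b. *Access links*, of capacity $U$: for each hub $h$ of a group $g$, the link $g\to h$ on the left side, or $h\to g$ on the right side.

c. *Through links*, of capacity $U$: $z_{i-1}\to h$ and $h\to z_i$ for every hub $h$ on either side.

d. *Port links*, of capacity 1: from each left hub to its ports, from left to right along each edge of $F$, and from each right port to its hub.

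e. *Bypass links*: links of capacity $U$ from each left hub to $x_i$ and from $y_i$ to each right hub, and links of capacity 1 from $x_i$ to each relay and from each relay to $y_i$.

Order the stages by index, after $s$. Arrange stage $i$ in eight layers: left groups; left hubs; left ports and $x_i$; relays; right ports and $y_i$; right hubs; right groups; and $z_i$. Every link goes to a later layer, so the network is acyclic. The links leaving $s$ have total capacity $\gamma$, and so do the links entering $t$.

### 3.3 Routing over the network

**Lemma 3.1** If the port system is $\eta$-complete, there is a feasible routing over at most $K$ paths, each carrying an integer amount.

**Proof** Fix the selected hubs and the matching. Call a path *wide* if it carries $U$ units, and *narrow* if it carries one unit. We extend paths stage by stage. After stage $i$ we shall have:

- $ik$ finished wide paths from $s$ to $t$;
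- a *stock* of $(2q-1)k$ wide paths and $kU$ narrow paths from $s$ to $z_i$.

For $i=0$, the stock consists of empty paths. Stage $i$ is handled in four steps.

1. From $z_{i-1}$, send $U$ narrow paths to each selected left hub. Send one wide path to each of the other $(2q-1)k$ hubs.
2. At an unselected hub, continue the wide path to $z_i$. At a selected right hub, continue it through the hub's group to $t$. This finishes $k$ paths.
3. For each left group, start a new wide path from $s$ through the group and its selected hub to $z_i$.
4. For each edge of the matching, continue one narrow path along the three corresponding port links. At most $\lfloor\eta kU\rfloor$ narrow paths remain. Send them through $x_i$, distinct relays and $y_i$, so that each selected right hub receives exactly $U$ narrow paths in total. Continue all narrow paths to $z_i$.

Each through link carries one wide path or $U$ narrow paths, and no other link exceeds its capacity. The stock has lost $k$ wide paths and gained $k$, so the invariant holds. Since $z_T=t$, we end with $Tk+(2q-1)k+kU=K$ paths of total value $\gamma$. ■

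**Lemma 3.2** If the port system is $(\eta,\rho)$-sound, every routing of congestion at most $1+\varepsilon$ uses more than $\rho kT$ paths.

**Proof** Divide the routing by $1+\varepsilon$. This gives a feasible path flow $f$ on the same paths. By (2), its value is at least $\gamma-\eta kU$.

Fix a stage $i$. For a hub $h$ of this stage, let $A_h$ be the flow on its access link and $\Phi_h$ the total flow through its ports. Let $\Phi$ be the total flow on the edges of $F$ in this stage. Define
$$d_h=\begin{cases}U-f_{(h,z_i)}&\text{for a left hub } h,\\ U-f_{(z_{i-1},h)}&\text{for a right hub } h,\end{cases}\qquad D=\sum_h d_h .$$
One through link of $h$ carries $U-d_h$, and the other carries at most $U$. Flow conservation at $h$ therefore gives, on either side,
$$\Phi_h\le A_h+d_h. \tag{3}$$

Consider the cut whose source side consists of $z_0,\dots,z_{i-1}$, all stages before $i$, and the left groups, left hubs and node $x_i$ of stage $i$. The links leaving the source side are:

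- the right group links of earlier stages and the left group links of later stages, which carry at most $(T-1)kU$;
- the $2qk$ through links in the definition of the $d_h$, which carry $2qkU-D$;
- the links from left hubs to their ports in stage $i$, which carry $\Phi$;
- the links from $x_i$ to the relays, which carry at most $\eta kU$.

Hence $\gamma-\eta kU\le(\gamma-kU)-D+\Phi+\eta kU$, that is,
$$\Phi-D\ge(1-2\eta)kU. \tag{4}$$

Go over the hubs one by one. At hub $h$, lower the values on its edges of $F$, if necessary, until their sum is at most $A_h$. By (3), the total decrease is at most $D$. By (4), the remaining values sum to at least $(1-2\eta)kU$.

Let $S_i$ be the set of hubs with $A_h>0$. The remaining values are positive only between ports of hubs in $S_i$. They sum to at most 1 at each port. They sum to at most $U$ in each group, because the access links of a group share one group link. These are the constraints of a maximum flow problem with integer capacities. By integrality, some admissible matching with at least $(1-2\eta)kU$ edges touches only hubs of $S_i$. Soundness gives $|S_i|>2\rho k$.

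Summing over the stages, more than $2\rho kT$ access links carry flow. A left access link can only be the second link of a path, and a right access link can only be the second to last. Each path thus contains at most two access links, and the lemma follows. ■

The two lemmas and (2) give the reduction.

**Theorem 3.1** Let $r=\rho/(1+\eta)$ and $\varepsilon=\eta^2/(4q+2U)$. The construction maps $\eta$-complete port systems to Yes-instances of GAP$(U,r,\varepsilon)$, and $(\eta,\rho)$-sound port systems to No-instances. It takes time polynomial in $k,q,U$ and $1/\eta$. ■

Note that $\varepsilon$ does not depend on $k$, the only parameter that will grow with the input.

## 4. Construction of Hard Port Systems

### 4.1 Games

A *game* over the alphabet $[q]=\{1,\dots,q\}$ is a bipartite multigraph without isolated vertices, with a relation $R_e\subseteq[q]\times[q]$ on each edge $e$. A labeling of the vertices *satisfies* $e=(u,v)$ if the labels of $u$ and $v$ form a pair in $R_e$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

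We use two known results. Smaller alphabets are padded with labels that occur in no relation.

**Theorem 4.1** (Feige [9], Raz [10]) There is a constant $c>0$ with the following property. For each fixed integer $j\ge1$, it is NP-hard to distinguish value 1 from value at most $2^{-cj}$, in games over $[7^j]$ with all left degrees $3^j$ and all right degrees $5^j$.

**Theorem 4.2** (Minzer and Zheng [11]) For every $\eta>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish games over $[q]$ of value at least $1-\eta$ from those of value at most $q^{-(1-\eta)}$.

The games of Theorem 4.1 can be made $15^j$-regular. Replace each left vertex by $3^j$ copies, each right vertex by $5^j$ copies, and each edge by all edges between the copies of its ends. Copying a labeling shows that the value does not decrease. Taking the label of a random copy of each vertex shows that it does not increase.

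We also need a standard bound.

**Lemma 4.1** Consider a game with $m$ edges and value at most $\nu$. If $\mu_{u,a}\ge0$ and $\sum_a\mu_{u,a}\le L$ for every vertex $u$, then
$$\sum_{e=(u,v)}\ \sum_{(a,b)\in R_e}\mu_{u,a}\,\mu_{v,b}\le L^2\nu m .$$

**Proof** Label the vertices independently, giving $u$ the label $a$ with probability at least $\mu_{u,a}/L$. The expected number of satisfied edges is at least the left-hand side divided by $L^2$, and at most $\nu m$. ■

### 4.2 A deterministic construction

Take a $U$-regular game with $k$ vertices on each side. Create a group for each vertex $u$, with a hub $(u,a)$ for each label $a$. This hub owns a port $(u,a,e)$ for each edge $e$ at $u$. For $e=(u,v)$ and $(a,b)\in R_e$, join $(u,a,e)$ to $(v,b,e)$.

**Lemma 4.2** If the game has value 1, the system is $\frac16$-complete. If its value is at most $\nu$ and $288\rho^2\nu<1$, the system is $(\frac16,\rho)$-sound.

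**Proof** For the first claim, select the hubs of a satisfying labeling.

For the second, suppose that an admissible matching with at least $2kU/3$ edges touches at most $2\rho k$ hubs. At most $k/6$ groups have more than $12\rho$ touched hubs. Deleting the matching edges at these groups leaves at least $kU/2$ edges. Apply Lemma 4.1 to the indicators of the hubs that are still touched, with $L=12\rho$. It bounds the number of remaining edges by $144\rho^2\nu kU<kU/2$, a contradiction. ■

### 4.3 A randomized construction

For the sharper bounds, $U$ must be proportional to $\rho$. The reductions of [7, 8] lower the degree by sampling edges of the game, and then count satisfied edges. A matching, however, can use one edge of the game many times, with different pairs of labels. We therefore make a separate random choice for each label.

Take any game with $k$ edges and any positive integer $U$. Let $\Delta_u$ be the degree of vertex $u$.

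1. For each vertex $u$, create groups $(u,j)$ for $j\in[\Delta_u]$. Group $(u,j)$ has hubs $(u,j,a)$ for $a\in[q]$. Each side then has $k$ groups.
2. Create a port $(u,a,e,l)$ for each vertex $u$, label $a$, edge $e$ at $u$, and $l\in[U]$.
3. For $e=(u,v)$, $(a,b)\in R_e$ and $l\in[U]$, join $(u,a,e,l)$ to $(v,b,e,l)$.
4. For each pair $(u,a)$ independently, distribute its $\Delta_uU$ ports uniformly at random among the $\Delta_u$ hubs $(u,j,a)$, giving $U$ ports to each.

Only the ownership of the ports is random; the set $F$ is fixed. Both this construction and the previous one satisfy $|F|\le kUq^2$.

**Lemma 4.3** If the game has value at least $1-\eta$, the system is always $\eta$-complete. If its value is at most $\nu$ and
$$(1-3\eta)\,U\ln\frac{\eta^2}{24\rho^2\nu}\ \ge\ 2\rho\ln q+4, \tag{5}$$
then the system is $(\eta,\rho)$-sound with probability at least $2/3$.

**Proof** Given an optimal labeling $\psi$, select all hubs $(u,j,\psi(u))$. Together they own all ports $(u,\psi(u),e,l)$. Each satisfied edge of the game thus supplies $U$ edges of a matching, which proves completeness.

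For soundness, put $L=2\rho/\eta$ and $\lambda=6L^2\nu=24\rho^2\nu/\eta^2$. By (5), $\lambda<1$. For a set $S$ of hubs, let
$$\mu_{u,a}=|\{j:(u,j,a)\in S\}|\,/\,\Delta_u .$$
Call $S$ *light* if $|S|\le2\rho k$ and $\sum_a\mu_{u,a}\le L$ for all $u$.

Suppose that the system is not sound. Then an admissible matching with at least $(1-2\eta)kU$ edges touches a set $S$ of at most $2\rho k$ hubs. The vertices with $\sum_a\mu_{u,a}>L$ have at most $|S|/L\le\eta k$ groups in total. By admissibility, deleting their hubs removes at most $\eta kU$ matching edges. Hence some light set owns all ports of a matching of size
$$m=\lceil(1-3\eta)kU\rceil\ge kU/2 .$$
We bound the probability of this event.

Fix a light set $S$. The ports of a pair $(u,a)$ that $S$ owns form a uniformly random subset containing a fraction $\mu_{u,a}$ of that pair's ports. Any $n$ given distinct ports of the pair therefore all belong to $S$ with probability at most $\mu_{u,a}^n$.

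Give the edge joining $(u,a,e,l)$ to $(v,b,e,l)$ the weight $\mu_{u,a}\mu_{v,b}$. The ports of a matching are distinct, and different pairs $(u,a)$ are independent. So $S$ owns all ports of a fixed matching with probability at most the product of its edge weights. By Lemma 4.1, the total weight of $F$ is at most $L^2\nu kU$. The sum of these products over all matchings of size $m$ is thus at most
$$\frac{(L^2\nu kU)^m}{m!}\le\left(\frac{3L^2\nu kU}{m}\right)^m\le\lambda^m\le\lambda^{(1-3\eta)kU}.$$

There are $2kq$ hubs. Summing over all sets $S$ of hubs, the number of light sets is at most
$$\sum_S q^{\,2\rho k-|S|}=q^{2\rho k}(1+1/q)^{2kq}\le\exp(2\rho k\ln q+2k).$$
By the union bound and (5), the failure probability is at most $\exp(-2k)<1/3$. ■

## 5. Intractability of Problem KPR with Extra Paths

### 5.1 The trade-off between paths and congestion

**Theorem 5.1** There is a constant $C_0$ such that, for every $r\ge2$, Problem GAP$(U,r,r^{-C_0})$ is NP-hard for some $U$. Hence, unless P = NP, there is no $(r,r^{-C_0})$-scheme, even for acyclic networks.

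**Proof** Let $j=\lceil(2/c)\log_2(20r)\rceil$, and take the regular games obtained from Theorem 4.1. They have $q=7^j$, $U=15^j$ and $\nu=2^{-cj}\le1/(400r^2)$. Put $\eta=1/6$ and $\rho=7r/6$. Then $288\rho^2\nu\le392/400<1$, so Lemma 4.2 and Theorem 3.1 apply. They give hardness with $\varepsilon\ge15^{-j}/216$. Since $j=O(\log r)$, this is at least $r^{-C_0}$ for an absolute constant $C_0$. ■

**Theorem 5.2** Let $C>2$ and $0<\theta<\frac12-\frac1C$. For every sufficiently large integer $U$, Problem GAP$(U,\theta U,U^{-C})$ is NP-hard under randomized reductions.

**Proof** Choose $B\in(2,C)$ with $2\theta B<B-2$. Then choose $\eta$ so small that
$$2(1+\eta)\theta B<(1-3\eta)\big((1-\eta)B-2\big). \tag{6}$$
Let $q$ be the power of two in $[U^B,2U^B)$. Put $\nu=q^{-(1-\eta)}$ and $\rho=(1+\eta)\theta U$.

As $U$ grows, the left-hand side of (5) is
$$(1-3\eta)\big((1-\eta)B-2\big)\,U\ln U+O(U),$$
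and its right-hand side is $2(1+\eta)\theta B\,U\ln U+O(U)$. By (6), condition (5) holds for large $U$. Theorem 4.2, Lemma 4.3 and Theorem 3.1 then give hardness with $r=\theta U$ and $\varepsilon=\eta^2/(4q+2U)$. Since $B<C$, we have $\varepsilon\ge U^{-C}$ for large $U$. ■

**Corollary 5.1** Let $\delta>0$. Unless NP ⊆ BPP, for every sufficiently large $r$ there is no $(r,r^{-2-\delta})$-scheme, even for acyclic networks with two capacity values.

**Proof** Apply Theorem 5.2 with $C=2+\delta/2$, any permitted $\theta$, and $U=\lceil r/\theta\rceil$. Then $\theta U\ge r$, and $U^{-C}\ge r^{-2-\delta}$ for large $r$. ■

### 5.2 Problem MPR

**Theorem 5.3** Fix an integer $U\ge3$. In directed networks with capacities in $\{1,\dots,U\}$, Problem MPR has a polynomial $U$-approximation. Unless NP ⊆ BPP, it has no polynomial $r$-approximation for any constant $r<U/2$, even in acyclic networks with capacities in $\{1,U\}$.

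**Proof** The upper bound is the $\sigma$-integral routing of [1] with $\sigma=1$. A feasible instance has an integral flow of value $\lceil\gamma\rceil$, which yields a feasible routing over at most $\lceil\gamma\rceil$ paths. If the optimum uses $K^*$ paths, then $\gamma\le UK^*$, and so $\lceil\gamma\rceil\le UK^*$.

For the lower bound, choose $\eta$ with $2(1+\eta)r<(1-3\eta)(1-\eta)U$. Put $\rho=(1+\eta)r$ and $\nu=q^{-(1-\eta)}$. Comparing the coefficients of $\ln q$ shows that (5) holds for all large $q$. By Theorem 4.2, Lemma 4.3 and Theorem 3.1, Problem GAP$(U,r,\varepsilon)$ is hard for some constant $\varepsilon>0$. ■

**Remark 5.1** Theorem 4.9 in the report version of [1] states a guarantee of $K^*$ paths with a congestion factor of $1+1/r$. That scheme calls the KPR scheme, so the guarantee should be read as $\lceil rK^*\rceil$ paths. By Theorem 5.1, a factor polynomial in $r$ is unavoidable unless P = NP.

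### 5.3 Extensions: given flows and undirected networks

**Problem PFD (Partial Flow Decomposition)** [4] The input is an acyclic network whose capacities form an $s$–$t$ flow, and a fraction $\varepsilon$. Find a feasible path flow, over few paths, that carries at least $1-\varepsilon$ of the value of this flow. The number of paths is compared with the least number $K^*$ in a decomposition of the entire flow.

We add very thin links that turn the capacities of our network into a flow. Start from an instance $(G,\gamma,K)$ of Section 3.2 with $|F|\le kUq^2$ and with $\varepsilon$ as in (1). Fix $r\ge1$.

Call the nodes other than $s$ and $t$ *inner*. For an inner node $v$, let $c^+(v)$ and $c^-(v)$ be the total capacity leaving and entering $v$. Since the capacity out of $s$ equals the capacity into $t$, the sums over inner nodes satisfy
$$\Gamma:=\sum_vc^+(v)=\sum_vc^-(v).$$
Each stage has total capacity at most $15kUq^2$, so $\Gamma\le15Uq^2K$. Set
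$$W=\lceil16r/\varepsilon\rceil,\qquad n=\lceil W\Gamma/K\rceil\le15WUq^2,\qquad \varepsilon'=\frac{\varepsilon}{48Tn}.$$

The network $G'$ consists of $n$ copies of $G$ that share $s$ and $t$, and of nodes $w_0=s,w_1,\dots,w_n=t$. A *thread* is a path of two links of capacity $1/W$, with a new middle node. For each inner node $v$ of copy $i$, add $Wc^+(v)$ threads from $w_{i-1}$ to $v$, and $Wc^-(v)$ threads from $v$ to $w_i$. (Scaling by $W$ makes all capacities integral.)

The capacities of $G'$ form an acyclic flow of value $\gamma'=n\gamma+\Gamma$. Put $K'=nK+W\Gamma\le2nK$.

**Lemma 5.1** If the port system is $\eta$-complete, this flow decomposes into at most $K'$ paths. If $(G,\gamma,K)$ is a No-instance of GAP$(U,4r,\varepsilon)$, then a feasible path flow over at most $rK'$ paths has value

a. less than $(1-\varepsilon/8)\gamma'$ in $G'$;

b. less than $(1-\varepsilon')\gamma'$ in the undirected version of $G'$.

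**Proof** In the complete case, use the routing $f$ of Lemma 3.1 in every copy. It is integral and saturates the links of $G$ at $s$ and at $t$. For each link $e=(u,v)$ between inner nodes of copy $i$, send $W(c_e-f_e)$ pieces of size $1/W$ from $w_{i-1}$ over a thread to $u$, along $e$, and over a thread to $w_i$.

By conservation of $f$, each inner node now has as many unused incoming threads as unused outgoing ones. Pair them, and send one piece over each pair. This gives $W\Gamma$ pieces from $w_{i-1}$ to $w_i$, and all links are saturated. Concatenating the pieces over $i$ gives $W\Gamma$ paths from $s$ to $t$, for a total of $K'$.

a. There are at most $2rnK$ paths. Those that use a thread carry at most $2rnK/W\le\varepsilon n\gamma/8$ in total. Every other path lies in a single copy, and at least half of the copies contain at most $4rK$ such paths. By the No condition, the paths in each of these copies carry less than $\gamma/(1+\varepsilon)\le(1-\varepsilon/2)\gamma$. In each other copy they carry at most $\gamma$. The value is therefore at most
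$$(1-\varepsilon/4)n\gamma+\varepsilon n\gamma/8<(1-\varepsilon/8)\gamma' .$$

b. Place the copies one after another, each with the layers of Section 3.2. In copy $i$, let $w_i$ take the place of the last layer, and add two layers for the middle nodes of the threads. All links go forward, and there are at most $10Tn$ cuts between consecutive layers. Since the capacities form a flow, each of these cuts has capacity exactly $\gamma'$.

Suppose that a feasible undirected path flow over at most $rK'$ paths has value at least $(1-\varepsilon')\gamma'$. Across each cut, the forward and backward traffic sum to at most $\gamma'$ and differ by the value. The backward traffic is thus at most $\varepsilon'\gamma'/2$.

Discard every path that traverses some link backward. Each such path crosses one of the cuts backward, so the loss is at most $5Tn\varepsilon'\gamma'$. What remains is a directed path flow of value at least $(1-6Tn\varepsilon')\gamma'=(1-\varepsilon/8)\gamma'$. This contradicts part a. ■

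**Theorem 5.4**

a. Let $\delta>0$ and let $r$ be sufficiently large. Unless NP ⊆ BPP, no polynomial algorithm for Problem PFD carries a fraction $1-r^{-2-\delta}$ of the flow over at most $rK^*$ paths.

b. There is a constant $C_1$ such that, unless P = NP, undirected networks admit no $(r,r^{-C_1})$-scheme for any $r\ge2$.

**Proof** For part a, take the instances in the proof of Corollary 5.1, with $4r$ and $\delta/2$ in place of $r$ and $\delta$. For large $r$ they have $\varepsilon/8\ge r^{-2-\delta}$, so Lemma 5.1(a) applies.

For part b, take the instances of Theorem 5.1 with $4r$ in place of $r$. The parameters $q,U,T$ and $1/\varepsilon$ are bounded by a fixed polynomial in $r$, and hence so are $W$ and $n$. Thus $\varepsilon'\ge r^{-C_1}$ for an absolute constant $C_1$.

In the Yes case, the undirected network has a feasible routing of $\gamma'$ over $K'$ paths. An $(r,r^{-C_1})$-scheme would then return at most $rK'$ paths with congestion at most $1+\varepsilon'$. Dividing by $1+\varepsilon'$ gives a feasible path flow of value at least $(1-\varepsilon')\gamma'$. By Lemma 5.1(b), no such path flow exists in the No case, so the scheme would distinguish the two cases. ■

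## 6. Future Research

**The exact exponent.** With $rK$ paths, an error of $1/r$ is attainable, whereas $r^{-2-\delta}$ is not, for large $r$, unless NP ⊆ BPP. Our analysis stops at 2 because (5) needs $q$ larger than $\rho^2$, while the through traffic limits $\varepsilon$ to order $1/q$. It is open whether about $K/\sqrt\varepsilon$ paths suffice for a factor of $1+\varepsilon$ in polynomial time.

**The constant for Problem MPR.** A factor of 2 separates the bounds of Theorem 5.3. It arises because one path can serve both a left and a right access link.

**Undirected networks and derandomization.** The exponent in Theorem 5.4(b) is large, and undirected networks may allow a better polynomial rate than directed ones. It would also be of interest to prove Corollary 5.1 assuming only P ≠ NP.
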